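# The Cost of Learning Mirror Theory

Claude

*Autonomous unpublished manuscript*

## 1. Mirror Theory

In Mirror Theory (Brody, 1997), a chain of heads and complements is pronounced as a single word, at a position fixed by the strength of its heads. Kobele, Collier, Taylor and Stabler (2002), henceforth KCTS, propose learning rigid mirror theoretic grammars from dependency structures by unification. Such a structure displays an entire derivation, so little seems left for the learner to do. We ask how much work is in fact left.

The answer is an exponential amount. The name of a movement feature says both what can check it and which other movers it blocks, and blocking shows only in the sentences that do not occur. Unification misses it, and can converge to a wrong grammar. We prove, with no complexity assumption, that finding a rigid grammar for the least language containing a sample takes exponential time. With just two kinds of movement the task is already NP-hard. Yet the languages themselves can be identified in polynomial time, by a learner that records blocking outside the lexicon. Strength has a separate cost: it makes learning from labelled examples exactly as hard as learning DNF formulas.

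### 1.1. Grammars

We use the formalism of KCTS.

**Definition 1**
A *lexical item* consists of a *morpheme* (a string), a strength (*strong* or *weak*), and a sequence of features. The sequence contains, in order:

1. at most one complement selector ${=}f$,
2. at most one specifier selector $f{=}$ or licensor $+f$,
3. one category $f$,
4. any number of licensees $-f$.

In each case $f$ is the *name* of the feature. An item with a complement selector is a *suffix*. A *mirror theoretic grammar* (MTG) is a finite set of items with a start category. It is *rigid* if no two items share a morpheme. The class of rigid MTGs is $rMTG$, and $rMTG_k$ consists of those whose licensors and licensees use at most $k$ names.

Expressions are trees whose nodes are occurrences of items. A node has at most one specifier and one complement. A *morphological word* (MW) is a maximal chain $h_1,\dots,h_n$ in which $h_{i+1}$ is the complement of $h_i$. A feature is *exposed* if it is the first remaining feature of its node. Each operation deletes, or *checks*, two exposed features.

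- *Merge.* A root exposing ${=}f$ (or $f{=}$) takes as its complement (or specifier) a tree whose root exposes $f$.
- *Move.* Suppose the root exposes $+f$, exactly one node exposes $-f$, and that node is outside the root's MW. Then the subtree at the top of that node's MW becomes the root's specifier.

The requirement "exactly one" is the *shortest move constraint* (SMC). A derivation is *complete* if the only feature left is the start category, at the root.

Let $h_1,\dots,h_n$ be a MW of the final tree, and let $\sigma_i$ be the pronunciation of the specifier of $h_i$, if it has one. Let $p$ be the least index of a strong node, or $n$ if there is none. The subtree at $h_1$ is pronounced

$$\sigma_1\cdots\sigma_p\;h_n\cdots h_1\;\sigma_{p+1}\cdots\sigma_n .$$

### 1.2. Dependency Structures

The *d-structure* of a complete derivation has a vertex for each occurrence of an item, labelled with its morpheme. Suffixes are marked, and vertices are ordered as pronounced. Each operation contributes an arc from the selecting or licensing item to the item it checks. The set of d-structures of complete derivations of $G$ is $d(G)$.[^1] A structure is *well formed* if it belongs to $d(G)$ for some MTG $G$, rigid or not.

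A well formed $d$ determines its derivation, apart from names and strengths. The merge arcs form a spanning tree, and a move arc leads from a vertex to a proper descendant of its complement in that tree. So the merge arcs are exactly those whose ends are joined by no longer directed path. The complement of a suffix is the vertex just before it. Finally, the move arcs into a vertex come from its ancestors, and check its licensees from the lowest ancestor upwards.

The *shape* of an item is its feature sequence with the names erased. A *slot* is a morpheme together with a position in its shape. We add a slot $\star$ for the start category. A rigid grammar is thus given by shapes, strengths, and a map $\nu$ from slots to names.

**Definition 2**
Let $d$ be well formed.

1. $Eq(d)$ contains the pairs of slots checked against each other, and the pair of $\star$ with the root's category slot.
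2. $Ne(d)$ contains the pairs of licensee slots exposed at two distinct nodes of one expression of the derivation.
3. For each MW $h_1,\dots,h_n$ of the final tree, let $i$ be the greatest index whose specifier precedes the MW, or $1$ if there is none. Then $Wk(d)$ contains the morphemes of $h_1,\dots,h_{i-1}$.
4. If some specifier of the MW follows it, let $j$ be the least index of such a specifier. Then $St(d)$ contains the set of morphemes of $h_1,\dots,h_{j-1}$.

The morphemes in $Wk(d)$ are those KCTS call *shown weak*.

**Lemma 1** Let $d$ be well formed and $G$ rigid. Then $d\in d(G)$ iff

1. every vertex of $d$ has the shape that $G$ gives its morpheme,
2. $\nu$ agrees on each pair in $Eq(d)$,
3. $\nu$ disagrees on each pair in $Ne(d)$, and
4. every morpheme in $Wk(d)$ is weak, and every set in $St(d)$ has a strong member.

**Proof:** Conditions 1 and 2 are plainly necessary. So is 3, since two exposed licensees with the same name prevent each other from ever being checked. Conversely, given 1–3, the derivation can be replayed in $G$. Names match by 2, the SMC holds by 3, and the other requirements concern only the tree.

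A MW is placed among its specifiers as in $d$ iff $i\le p$ and, when $j$ exists, $p<j$. The first inequality says that $h_1,\dots,h_{i-1}$ are weak. The second says that one of $h_1,\dots,h_{j-1}$ is strong. This is condition 4. □

The four sets can be computed in polynomial time. Well-formedness can be tested in polynomial time too: reconstruct the derivation, give each arc its own name, make just the vertices shown weak weak, and replay.

### 1.3. Programs

The following notation for rigid lexicons will be convenient. A *program* $P$ has finitely many states, registers and instructions. A *configuration* is a pair $(q,X)$ of a state and a set of registers. An instruction derives a configuration from at most two premises.

| Instruction | Effect | Features |
|---|---|---|
| $\to q$ | derives $(q,\emptyset)$ | $o{=}\ \ q$ |
| $p\xrightarrow{\text{skip}}q$ | $(p,X)\vdash(q,X)$ | ${=}p\ \ q$ |
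| $p\xrightarrow{\text{put }h}q$ | $(p,X)\vdash(q,X\cup\{h\})$, if $h\notin X$ | ${=}p\ \ a_h{=}\ \ q$ |
| $p\xrightarrow{\text{take }h}q$ | $(p,X)\vdash(q,X\setminus\{h\})$, if $h\in X$ | ${=}p\ \ {+h}\ \ q$ |
| $p,r\to q$ | $(p,X),(r,Y)\vdash(q,X\cup Y)$, if $X\cap Y=\emptyset$ | ${=}p\ \ r{=}\ \ q$ |

A *run* is a finite tree of such inferences. It is *complete* if it ends in $(s,\emptyset)$, where $s$ is a designated state. A *path* is a chain of one-premise instructions whose intermediate states are new.

The rigid grammar $G(P)$ has start category $s$. It has an item for each instruction, with its own morpheme and the features shown. It also has the item $o::o$, and an item $m_h::a_h\ {-h}$ for each register $h$. All items are weak. We identify $h$ with the licensee slot of $m_h$.

**Lemma 2** The complete derivations of $G(P)$ correspond one to one with the complete runs of $P$. If $d$ is the d-structure of such a run, then $Ne(d)$ consists of the pairs of distinct registers that share a configuration, $Wk(d)$ is the set of suffixes in $d$, and $St(d)$ is empty.

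**Proof:** Read $(q,X)$ as an expression whose root exposes $q$ and whose exposed licensees are $X$. Every $m_h$ is a specifier and a MW by itself, so it is free to move and carries nothing with it. The side conditions say that a licensor finds a licensee, and that no name is exposed twice, as a complete derivation requires. The correspondence follows by induction.

Every MW containing a suffix ends in an item for some $\to q$. Its specifier $o$ never moves. As all items are weak, all specifiers of the MW precede it, including this one. This gives $Wk(d)$ and $St(d)$. □

Programs can simulate alternating machines. This is akin to the exponential-time hardness of universal recognition for multiple context-free grammars (Kaji et al., 1992).

**Lemma 3** Let $A\subseteq\{0,1\}^+$ be decidable in time $2^{O(n)}$. From $u\in\{0,1\}^n$ one can construct in polynomial time a program $P_0$ with $O(n)$ states, registers and instructions, including a state $t$ and registers $f_0,f_1$, such that

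1. no instruction has $t$ as a premise state, and
2. exactly one configuration with state $t$ is derivable, namely $(t,\{f_b\})$, where $b=1$ if $u\in A$ and $b=0$ otherwise.

**Proof:** The languages decidable in time $2^{O(n)}$ are those accepted by alternating machines in linear space (Chandra, Kozen and Stockmeyer, 1981). Fix one such machine with two initial states, $q_1$ for $A$ and $q_0$ for its complement. By enlarging the alphabet, confine it to one tape of $n$ cells, initially holding $u$ with its ends marked. Call this tape content $\bar u$.

We may assume that the machine accepts only in state $q_{acc}$, on cell 1 of a blank tape. We may also assume that each universal step is a fork from a state $q$ to two states $q',q''$, made on cell 1 and changing nothing else. (Mark the current cell, walk left, fork, and walk back.) All other steps are existential.

Use a state $[q,i]$ for each machine state $q$ and cell $i$, and registers $x_{i,a},y_{i,a}$ for each cell $i$ and symbol $a$. For a tape content $w$ let $X_w=\{x_{i,w_i}\mid i\le n\}$, and define $Y_w$ likewise. The instructions are as follows.

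- *Acceptance.* An instruction without premises, into a new state, is followed by a path to $[q_{acc},1]$ that puts the registers of the blank tape.
- *Existential steps.* Suppose the machine, in $q$ and reading $a$ on cell $i$, can write $a'$ and go to $q'$ on cell $i'$. Add the path "take $x_{i,a'}$, put $x_{i,a}$" from $[q',i']$ to $[q,i]$.
- *Forks.* For each fork use states $c_0,\dots,c_n,c'_0,\dots,c'_n$, all new except $c_0=[q'',1]$ and $c'_n=[q,1]$. Add $[q',1],c_n\to c'_0$. For all $i$ and $a$, add the path "take $x_{i,a}$, put $y_{i,a}$" from $c_{i-1}$ to $c_i$, and the path "take $y_{i,a}$, take $x_{i,a}$, put $x_{i,a}$" from $c'_{i-1}$ to $c'_i$.
- *Output.* For $j=0,1$, add a path from $[q_j,1]$ to $t$ that takes each member of $X_{\bar u}$ and then puts $f_j$.

In a fork, the paths through the $c_i$ turn $X_w$ into $Y_w$. The paths through the $c'_i$ can be traversed from $X_v\cup Y_w$ iff $v=w$, and they leave $X_w$. By induction on runs in one direction and on accepting computation trees in the other, $([q,i],X)$ is derivable iff $X=X_w$ for some $w$ such that the machine accepts from $(q,i,w)$. The lemma follows. □

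## 2. Learning

A learner *identifies* a class of languages if, on every enumeration of a member of the class, its guesses converge to a description of that member (Gold, 1967). It is *consistent* if each guess generates the data so far. It is *conservative* if it keeps a guess until a datum contradicts it (Angluin, 1980). We call it *efficient* if it has both properties and computes each guess in time polynomial in the length of the data so far. The two properties are customary here, since a time bound alone can be met by postponing work (Pitt, 1989).

Rigid categorial grammars are efficiently learnable from structures, because unification gives a grammar for the least language containing the data (Buszkowski and Penn, 1990; Kanazawa, 1998). Stabler (1998) took the method to minimalist grammars, and KCTS to MTGs. The closest hardness results concern categorial grammars with lexical ambiguity, or with strings as data. In both cases finding a grammar in the class that fits the data is NP-hard (Costa Florêncio, 2001, 2002; see Costa Florêncio and Fernau, 2012, for parameterized versions). In our setting there is no ambiguity, derivations are visible, and fitting the data is easy. The difficulty lies in not overgenerating.

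A *sample* $D$ is a finite nonempty subset of $d(G)$ for some rigid $G$. We write $|D|$ for its length in bits and $N$ for its number of slots. The sets $Eq(D)$, $Ne(D)$ and $Wk(D)$ are unions over its members, and $\approx_D$ is the equivalence relation generated by $Eq(D)$. A language $L\in d(rMTG)$ is the *least language* of $D$ if $D\subseteq L$, and $L\subseteq d(H)$ for every rigid $H$ with $D\subseteq d(H)$.

**Lemma 4** Suppose a consistent, conservative learner guesses rigid MTGs and identifies $L$. If $L$ is the least language of $D$, then the learner's guess on any listing of $D$ generates exactly $L$.

**Proof:** The guessed language contains $D$, and hence $L$. Continue the listing to an enumeration of $L$. The guess never changes, so it must be correct. □

### 2.1. Unification

The learner of KCTS outputs the grammar $RG(D)$. It has the observed shapes and one name for each class of $\approx_D$, and its weak morphemes are those in $Wk(D)$.

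This grammar generates $D$. Indeed, let $D\subseteq d(G)$. Slots related by $\approx_D$ have the same name in $G$, so no pair in $Ne(D)$ is so related. Also, each set in $St(d)$, for $d\in D$, has a member that is strong in $G$ and therefore outside $Wk(D)$. Lemma 1 now applies.

But it may generate too much. Let $G$ have start category $s$ and the following items, all strong.

```
who   :: nom -wh     -T :: =v t         -W :: =m +wh c
how   :: adv -wh     -C :: =t c         -V :: =c s
leave :: nom= v      -M :: =t adv= m    -Q :: =s +wh s
rain  :: v
```

Then $d(G)$ has just three members, pronounced as in (1).

(1) a. *rain -T -C -V*
  b. *who leave -T -C -V -Q*
  c. *rain -T -M -W -V how*

(2) \**who leave -T -M -W -V -Q how*

Sentence (2) is a wh-island violation, excluded by the SMC. But no check in (1) links the licensee of *who* with that of *how*. So $G^+=RG(d(G))$ gives them different names, and generates (2). On every enumeration of $d(G)$, unification converges to this wrong grammar.

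The example also contradicts Theorem 1 of KCTS. Every pair of slots checked in (2) is already checked in (1), so $d(G)$ meets their conditions on the set $D_{G^+}$. Nevertheless $d(G)\subsetneq d(G^+)$. Their conclusion that the class is identifiable is true, and is proved in Section 2.5.

### 2.2. Islands

We now construct a sample in which an island must block one of two movers, and deciding which is as hard as deciding $A$. The obstacle is that the sample must reveal the whole program $P_0$, whose runs may be enormous. We therefore add shortcuts into and out of every state. A shortcut into a state introduces a marker that cannot cross the island.

Let $P_0$ and $b$ be as in Lemma 3, and let $Q_0$ and $R_0$ be the states and registers of $P_0$. Extend $P_0$ to $P$ with registers $z_1,z_2,g$, states $e_0,e,s$, and these instructions:

- $\to e_0$ and $\to t$;
- $mark_i: e_0\xrightarrow{\text{put }z_i}e$, for $i=1,2$;
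- $load_h: e\xrightarrow{\text{put }h}e$, for $h\in R_0$;
- $enter_q: e\xrightarrow{\text{skip}}q$ and $exit_q: q\xrightarrow{\text{skip}}s$, for $q\in Q_0$;
- $drop_h: s\xrightarrow{\text{take }h}s$, for $h\in R_0\cup\{z_1,z_2\}$;
- the *island*, a path from $t$ to $s$: "put $z_1$, put $z_2$, put $g$, take $g$".

Let $G=G(P)$. For $X\subseteq R_0$, let $\rho(i,X,q)$ be the run that applies $\to e_0$, then $mark_i$, then $load_h$ for each $h\in X$ in a fixed order, and then $enter_q$. It ends in $(q,X\cup\{z_i\})$. To *close* a run ending in a state $q\in Q_0$, apply $exit_q$ and drop the registers present: first those in $R_0$, then $z_1$, then $z_2$.

The sample $D\subseteq d(G)$ consists of the d-structures of the following runs.

1. The closure of $\rho(1,\emptyset,q)$, for each $q\in Q_0$.
2. The closure of $\rho(i,X,t)$, for $i=1,2$ and each $X\subseteq R_0$ that is empty, a singleton, or all of $R_0$.
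3. For each instruction of $P_0$, and for $\to t$, the closure of one run ending in that instruction. The premises are $\rho(1,\{h\},p)$ for a take of $h$ from $p$, and $\rho(1,\emptyset,p)$ for a put or skip from $p$. For $p,r\to q$ they are $\rho(1,\emptyset,p)$ and $\rho(2,\emptyset,r)$.
4. The run consisting of $\to t$, the island, $drop_{z_1}$ and $drop_{z_2}$.

This sample has $O(n)$ slots. It can be computed from $u$ in polynomial time, without knowing $b$.

**Lemma 5** Every morpheme of $G$ occurs in $D$. Slots with the same name in $G$ are related by $\approx_D$. The set $Ne(D)$ contains every pair of distinct registers except the pairs $\{g,h\}$ with $h\in R_0$.

**Proof:** The first claim holds by inspection. The third follows from group 2 with $X=R_0$, together with group 4. For the second, write $in(I)$ and $out(I)$ for the complement selector and category slots of an instruction $I$. We go through the names.

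Consider a name outside $Q_0\cup\{e,s\}$. It belongs to at most one category or licensee slot. Every other slot with that name is checked against this one wherever its morpheme occurs.

For $q\in Q_0$, group 1 links $out(enter_q)$ with $in(exit_q)$. Group 3 links every other category slot named $q$ with $in(exit_q)$, and every selector named $q$ in $P_0$ with $out(enter_q)$. The only remaining slot is the island's selector for $t$, which group 4 links with $out(\to t)$.

For $e$, groups 1 and 2 link $out(mark_1)$ with every $in(enter_q)$ and every $in(load_h)$. They link $in(enter_t)$ with $out(mark_2)$ and every $out(load_h)$.

For $s$, group 2 links $out(exit_t)$ with every $in(drop_h)$. Groups 1, 2 and 4 link $in(drop_{z_1})$ with every $out(exit_q)$, with $out(drop_h)$ for $h\in R_0$, and with the last category of the island. Group 4 links $out(drop_{z_1})$ with $in(drop_{z_2})$. Finally, group 2 links both $out(drop_{z_i})$ with $\star$. □

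**Lemma 6** The sample $D$ has a least language $L$. Every rigid grammar for $L$ gives the slot $g$ the same name as $f_b$, and a different name from $f_{1-b}$.

**Proof:** We first determine which runs cross the island. Every derivable configuration with state $e$ contains $z_1$ or $z_2$, and the instructions of $P_0$ preserve these markers. So the only derivable configurations at $t$ without a marker are $(t,\emptyset)$ and $(t,\{f_b\})$, by Lemma 3. The island puts both markers, so only these two can cross it. Hence the only derivable register sets containing $g$ are

$$\{z_1,z_2,g\}\quad\text{and}\quad\{z_1,z_2,g,f_b\}.\tag{$*$}$$

Obtain $G_b$ from $G$ by replacing the features $\pm g$ with $\pm f_b$, and let $L=d(G_b)$. In a complete derivation of $G_b$, every "put $g$" is immediately followed by "take $g$", and every "take $g$" is so preceded. By the SMC, "take $g$" must check the licensee just introduced. The renaming therefore creates no new checks. By Lemmas 1 and 2, $L$ consists of the d-structures of the complete runs of $P$ in which $g$ and $f_b$ never share a configuration. In particular $D\subseteq L$.

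Let $H$ be rigid with $D\subseteq d(H)$. By Lemmas 2 and 5, every $d\in d(G)$ satisfies conditions 1, 2 and 4 of Lemma 1 for $H$. If $d\in L$, then $Ne(d)\subseteq Ne(D)$ by $(*)$, so condition 3 holds as well. Thus $L\subseteq d(H)$, and $L$ is least.

Now suppose $d(H)=L$. Take a run to $(t,\{f_b\})$, cross the island, and drop the remaining registers. Its d-structure lies in $d(G)\setminus L$, so it violates condition 3 for $H$. Its only pair outside $Ne(D)$ is $\{g,f_b\}$. So $H$ names $g$ and $f_b$ alike. It names $f_0$ and $f_1$ differently, since $\{f_0,f_1\}\in Ne(D)$. □

**Theorem 1** There is a constant $c>0$ such that no deterministic algorithm does the following in time $2^{cN}|D|^{O(1)}$: given a sample $D$ that has a least language, output a rigid MTG for that language.

**Proof:** By the time hierarchy theorem (Hartmanis and Stearns, 1965), some $A$ is decidable in time $2^{O(n)}$ but not in time $O(2^n)$. The samples constructed for this $A$ have $N\le Kn$ for a constant $K$. Put $c=1/(2K)$, and suppose the algorithm exists. Given $u$, construct $D$, run the algorithm, and compare the names of $g$ and $f_1$ in its output. By Lemma 6 this decides $A$ in time $2^{n/2}n^{O(1)}$, a contradiction. □

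**Corollary 1** No efficient learner that guesses rigid MTGs identifies $d(rMTG)$.

This follows by Lemma 4. Giving up consistency and conservativeness only turns the cost into a delay. Suppose a learner guesses rigid MTGs in time $O(m^r)$ on data of length $m$. Then for infinitely many samples $D$ with a least language, it still fails to guess that language after reading $D$ over $2^{\lfloor cN/r\rfloor}$ times. Otherwise, with a finite table of exceptions, it would contradict Theorem 1.

### 2.3. Two Kinds of Movement

The grammars above use many kinds of movement. For NP-hardness, two are enough.

**Theorem 2** Given a complete list of a finite language in $d(rMTG_2)$, it is NP-hard to find a rigid MTG for that language, even if the output may use any number of names.

**Proof:** Let $F$ be a CNF formula with nonempty clauses. Let $P$ have a register $\tau$, a register for each literal, and these instructions:

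- $\to p$, $\ p\xrightarrow{\text{skip}}q$, $\ p\xrightarrow{\text{put }\tau}q$, $\ q\xrightarrow{\text{skip}}s$ and $s\xrightarrow{\text{take }\tau}s$;
- for each clause, a path from $q$ to $s$ that puts and at once takes each of its literals in turn;
- for each variable $x$, the path "put $x$, put $\neg x$, take $x$, take $\neg x$" from $p$ to $s$.

After $\to p$, a complete run has one of five forms:

1. two skips;
2. put $\tau$, skip, take $\tau$;
3. a skip and a clause path;
4. a variable path;
5. put $\tau$, the path of clause $j$, take $\tau$.

Let $D$ contain the d-structures of forms 1–4, and let $d_j$ be that of form 5.

Given a truth assignment, rename the movement features of $G(P)$, using *wh* for $\tau$ and the true literals, and *case* for the false ones. By the SMC, each take on a path still checks the licensee of the matching put. So "take $\tau$" can check only $m_\tau$, and there are no new checks. By Lemma 1, the resulting language is $D$ together with the $d_j$ for the falsified clauses. Hence $D\in d(rMTG_2)$ if $F$ is satisfiable.

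Conversely, let $H$ be rigid with $d(H)=D$. Forms 1–3 link all slots named $q$, and all slots named $s$. Every other check in $d_j$ occurs in $D$. With Lemma 2, this shows that $d_j$ satisfies conditions 1, 2 and 4 for $H$. It must therefore violate condition 3, so some literal of clause $j$ has the same name as $\tau$. By form 4, complementary literals have different names. Making true the literals named like $\tau$ thus satisfies $F$.

To decide satisfiability, run the supposed algorithm on $D$ for its allotted time, and test the assignment read from its output. □

### 2.4. Strength

We turn to examples drawn from an arbitrary distribution and labelled as grammatical or not. A class is *PAC learnable* if some algorithm finds, with probability $1-\delta$, a classifier with error at most $\epsilon$ (Valiant, 1984). Its time must be polynomial in $1/\epsilon$, $1/\delta$, and a given bound $r$ on the sizes of the target and the examples. The classifier may be any circuit, so the next result does not depend on the form of the guesses.

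The proof treats a formula as an example and an assignment as a concept. This exchange is also used by Daniely and Shalev-Shwartz (2016) and Vadhan (2017).

**Theorem 3** The class $d(rMTG)$ is PAC learnable iff DNF formulas are. The forward implication holds even for grammars without movement in which only the strengths are unknown.

**Proof:** By complementation we may work with CNF formulas.

Let $F$ have $n$ variables and $m$ clauses, repeating clauses if necessary to reach a known bound. Let $G_F$ have start category $s$ and the items

$$o::o,\qquad e::o{=}\ c,\qquad h_{j,\ell}::{=}c\ \ c,\qquad k_0::s,\qquad k::{=}s\ \ c{=}\ s,$$

for each $j\le m$ and each literal $\ell$. The item $h_{j,\ell}$ is strong iff $\ell$ occurs in clause $j$. All other items are weak.

For an assignment $x$, define $d_x$ as follows. The root MW consists of $m$ copies of $k$ above $k_0$, and is pronounced last. The specifier of the $j$th copy has a MW consisting of the $n$ items $h_{j,\ell}$ with $\ell$ true under $x$, in a fixed order, above $e$. This MW is pronounced before $o$, the specifier of its $e$.

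By Lemma 1, $d_x\in d(G_F)$ iff each of these $m$ MWs contains a strong $h_{j,\ell}$. That is, $d_x\in d(G_F)$ iff $x$ satisfies $F$. The map $x\mapsto d_x$ is computable in polynomial time from $n$ and $m$. So a learner for these grammars learns CNF formulas.

Conversely, suppose CNF formulas are learnable, and let $G$ be the target. Draw $O((r+\log(1/\delta))/\epsilon)$ examples. Record the set $V$ of morphemes in the positive ones, with their shapes. There are at most $2^r$ possible sets $V$. By the union bound, with probability $1-\delta/2$ the positive examples using a morpheme outside $V$ have total weight at most $\epsilon/2$. It thus suffices to learn the restriction $G_V$ of $G$ to $V$. Its labels are obtained by relabelling those examples as negative.

Call a statement an *atom* if it has one of the forms "$\nu(\alpha)=\nu(\beta)$", "$\nu(\alpha)\ne\nu(\beta)$", "$w$ is weak" or "$w$ is strong". Here $w\in V$, and $\alpha,\beta$ are slots of $V$ or $\star$. There are $O(r^2)$ atoms.

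By Lemma 1, from an example $d$ we can compute polynomially many disjunctions of atoms whose conjunction says that $d\in d(G_V)$. If $d$ is ill formed or fails condition 1, we use an empty disjunction. Pad to a fixed number $m$ of disjunctions with "$\nu(\star)=\nu(\star)$". Let the bit $y_{j,a}$ record whether atom $a$ occurs in the $j$th. Then $d\in d(G_V)$ iff

$$\bigwedge_{j\le m}\ \ \bigvee_{a\text{ true of }G_V}y_{j,a}.$$

This is a fixed CNF formula of polynomial size in the bits $y_{j,a}$. Learn it with parameters $\epsilon/2$ and $\delta/2$. □

Daniely and Shalev-Shwartz (2016) show that DNF formulas are not PAC learnable, assuming that for some $f(K)\to\infty$ random $K$-SAT formulas with $n^{f(K)}$ clauses cannot be refuted in polynomial time. Under the same assumption, then, strengths are not PAC learnable even when the rest of the lexicon is given.

### 2.5. Algorithms

We return to positive data and give two correct learners. The first keeps a table of the movers it has seen together. That a change of representation can make learning easier is familiar from (Pitt and Valiant, 1988). Here the separation is unconditional.

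**Input:** a sample $D$.

1. Compute $RG(D)$.
2. Let $T$ be the set of pairs of names that $RG(D)$ gives to the pairs in $Ne(D)$.
3. Output $\langle RG(D),T\rangle$. Its language $L_D$ consists of those $d\in d(RG(D))$ for which the names of every pair in $Ne(d)$ form a pair in $T$.

**Theorem 4** This learner is efficient and identifies $d(rMTG)$. On a target with $N$ slots it changes its guess $O(N^2)$ times. If $D$ has a least language, that language is $L_D$.

**Proof:** The guess, and membership in $L_D$, are computable in polynomial time. Consistency follows from Section 2.1. A datum in $L_D$ changes neither $RG(D)$ nor $T$, so the learner is conservative.

We claim that $D\subseteq d(G)\subseteq L_D$ implies $d(G)=L_D$, for rigid $G$. Any $d\in L_D$ satisfies conditions 1–3 for $G$. So $G$ generates the same derivation, with some d-structure $d'$. Then $d'\in L_D$. Since $RG(D)$ pronounces a derivation in only one way, $d'=d$. This proves the claim.

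Each change of guess adds a morpheme, or a member of $Eq(D)$, $Ne(D)$ or $Wk(D)$. So there are $O(N^2)$ changes. The last guess contains the target language, and equals it by the claim.

Finally, let $L$ be the least language of $D$, so that $L\subseteq d(RG(D))$. Suppose some $d\in L$ has a pair in $Ne(d)$ whose names are not paired in $T$. Identifying these two names gives a grammar that generates $D$ but not $d$, contrary to leastness. So $L\subseteq L_D$, and the claim gives equality. □

The second learner guesses rigid grammars. Call $H$ a *candidate* for $D$ if it generates $D$ and results from $RG(D)$ by identifying names. When learning $d(rMTG_k)$, require also that $H\in rMTG_k$. Initially, and whenever its guess is contradicted, the learner chooses a candidate whose language is minimal under inclusion.

**Theorem 5** This learner is consistent and conservative, and identifies $d(rMTG)$ with update time $2^{O(N\log N)}|D|^{O(1)}$. The version for $rMTG_k$ identifies $d(rMTG_k)$. It can be made efficient if $k\le1$, and for every fixed $k$ if $\mathrm P=\mathrm{NP}$.

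**Proof:** Consistency and conservativeness hold by construction. Over the target's morphemes there are only finitely many possible guesses up to renaming, and a contradicted guess never returns. So the learner converges to some $H$, chosen for some sample $D$, with $D\subseteq d(G)\subseteq d(H)$ for the target $G$.

Delete from $G$ the items not occurring in $D$. None occurs in $d(G)$, since $d(G)\subseteq d(H)$. Give the remaining items their strengths in $H$. By the same inclusion, this changes no pronunciation. The result is a candidate with language $d(G)$, so $d(H)=d(G)$ by minimality.

For the time bound, let $\Pi(H')$ be the set of equations and inequations imposed by $Eq(d)$ and $Ne(d)$ as $d$ ranges over $d(H')$. Candidates share their shapes and strengths. So by Lemma 1, $d(H')\subseteq d(H)$ iff $H$ satisfies $\Pi(H')$.

To compute $\Pi(H')$, consider expressions whose root exposes its category and whose exposed licensees have distinct names. Summarize each by its root morpheme, its set of exposed licensee slots, and the subset of these in the root's MW. There are at most $N3^N$ summaries, and polynomially many for fixed $k$.

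An item and the summaries of its at most two arguments determine whether its operations apply, the resulting summary, and the pairs added to $Eq$ and $Ne$. The summaries are therefore the states of a tree automaton for complete derivations. We can read $\Pi(H')$ from its useful transitions and final states, in time polynomial in its size. There are at most $N^N$ candidates, so comparing all pairs takes time $2^{O(N\log N)}$.

If $k\le1$, identify all movement names and nothing else. Every d-structure $d$ of this candidate has $Ne(d)=\emptyset$, and every other candidate makes at least the same identifications. Its language is therefore minimal, by Lemma 1.

For any fixed $k$, finding a candidate is an NP search problem. So is finding one with a strictly smaller language than a given one. Each such step strictly shrinks $\Pi$, which has $O(N^2)$ members. If $\mathrm P=\mathrm{NP}$, a minimal candidate is thus reached in polynomial time. □

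Combining this with Lemma 4 and Theorems 1 and 2 gives the classification.

**Corollary 2** An efficient learner that guesses rigid MTGs

1. exists for $d(rMTG_k)$ when $k\le1$,
2. exists for $d(rMTG_k)$, for a fixed $k\ge2$, iff $\mathrm P=\mathrm{NP}$, and
3. does not exist for $d(rMTG)$.

Two questions remain open. One is whether the factor $\log N$ between the exponents of Theorems 1 and 5 can be removed. The other is whether Theorem 1 still holds when the output may be a non-rigid MTG.

[^1]: The definition in KCTS does not mention completeness, but their algorithm presupposes it. It gives every root the start category and reads whole feature sequences off the arcs.
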